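# Repairing a wrong noise level by coupling replicas in densely connected systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference by replication attaches many copies of the unknown variables to the same data and relies on their correlations to compensate for a wrongly assumed noise level. We ask whether any interaction between the copies really achieves this. We treat Code Division Multiple Access (CDMA) with binary symbols, random binary spreading and Gaussian noise, at any load and any positive true noise level outside a countable set. The number of users tends to infinity before the number of replicas. The Curie–Weiss attraction underlying the method fails: for any fixed strength and any wrong positive noise level, the exact marginals stay a positive mean square distance from the true ones. A different interaction, which prescribes the histogram of magnetizations in finite groups of users, succeeds: the replica average converges to the true posterior mean for every fixed assumed noise level, including zero. This interaction can be set from the received power alone. The results concern exact marginals and do not provide a fast algorithm.

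---

Inference in a graphical model requires a description of the noise, and the description is often wrong. In densely connected systems this has a serious effect. Kabashima's belief propagation algorithm for CDMA [1] attains the optimal performance calculated by Tanaka [2] over a wide range of loads. It may fail to converge when the noise is underestimated.

Neirotti and Saad [3,4] proposed to expose $n\gg1$ replicas of the transmitted bits to the same signal. They postulated messages in which the replicas of each bit attract one another with a Curie–Weiss coupling $g/n$. The resulting correlations add a term $\beta\Upsilon$ to the assumed noise variance $\sigma^2$, where $\beta$ is the load. They then treated $\Upsilon$ as a free parameter and found the optimal value $(\sigma_0^2-\sigma^2)/\beta$, which restores the true variance $\sigma_0^2$. This gives a useful algorithm, but it leaves a question about the replicas themselves. *Is there a joint distribution of replicas, each using the wrong likelihood, whose marginals are those of the true posterior?*

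Related evidence has appeared since. Ferromagnetically coupled replicas improve simulated annealing [5], and numerical and replica calculations indicate that they can approach Bayes-optimal behaviour in planted problems [6,7]. Antenucci *et al.* [8] conjectured that approximate survey propagation is optimal under mismatch whenever the Nishimori condition can be restored. Rigorous results on mismatched regression, such as [9], use log-concavity, which binary variables lack. We know of no earlier proof that coupling replicas can, or cannot, undo a wrong noise level.

In a separate development, Subag [10] and Chen, Panchenko and Subag [11] showed that the free energy of many nearly orthogonal spin glass replicas concentrates uniformly in their barycentre. Qiu and Sen [12] applied related ideas to regression with a spherical prior. We borrow this mechanism and extend it to binary spreading codes.

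In this article we show that the Curie–Weiss coupling does not repair the noise level, and we construct a coupling that does. The proofs need no assumption about replica symmetry in the mismatched system. They also cover loads at which message passing is suboptimal.

We consider $K$ users and $N=\lfloor K/\beta\rfloor$ chips, with received signal
$$y=Sb^0+\sigma_0w,\qquad S_{\mu k}=\sqrt{\beta/K}\;s_{\mu k}.$$
The bits $b^0_k$ and the $s_{\mu k}$ are independent uniform signs, $w$ is an independent standard Gaussian vector, and $\beta,\sigma_0>0$. The true posterior is $P(b)\propto\exp(-\|y-Sb\|^2/2\sigma_0^2)$, and its mean is $m^*$.

We write $\|\cdot\|$ for Euclidean and operator norms, and put
$$|x|=\|x\|/\sqrt K,\qquad R(x)=|y-Sx|^2 .$$
The mean of a distribution $\nu$ on $\{\pm1\}^K$ is $m_\nu$, and $D$ is relative entropy. "With high probability" (w.h.p.) refers to $K\to\infty$. An event is *overwhelming* if it fails with probability at most $e^{-cK}$ for some $c>0$ and all large $K$. Constants $C$ depend only on $\beta,\sigma_0$ unless stated otherwise. We use the standard bounds $\mathbb E\|S\|^2\le C$ and, w.h.p., $\|S\|,|y|\le C$. In particular, $R$ is $C$-Lipschitz on $[-1,1]^K$ for the norm $|\cdot|$.

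For a standard Gaussian $z$, define
$$q(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma z),$$
$$i_t(\gamma)=\beta\left[\gamma-\mathbb E\ln\cosh(\gamma+\sqrt\gamma z)\right]+\tfrac12\left[\sigma_0^2\gamma-t-t\ln(\sigma_0^2\gamma/t)\right].$$
Call $t>0$ *regular* if $i_t$ has a unique minimizer $\gamma_t>0$. In that case put $\chi_t=1-q(\gamma_t)$ and $v_t=\sigma_0^2+\beta\chi_t$. Stationarity gives $\gamma_t=t/v_t$.

Up to an explicit smooth term, $i(t)=\min_\gamma i_t(\gamma)$ is a minimum of affine functions of $t$. Hence all but countably many $t$ are regular, and at these points $i'(t)=\frac12\ln(v_t/\sigma_0^2)$.

**We assume throughout that $t=1$ is regular**, and write $\gamma=\gamma_1$, $\chi=\chi_1$. The same concavity argument in $\sigma_0^2$ shows that, for each $\beta$, this excludes at most countably many noise levels. By compactness, $\chi_t\to\chi$ as regular $t\to1$.

We use Theorems 1 and 2 of Barbier *et al.* [13], in an equivalent parametrization. Let $P_t$ be the posterior given $\lfloor tN\rfloor$ chips, with the normalization of $S$ unchanged.

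- **(F1)** The mutual information between $b^0$ and these chips, given $S$, is $Ni(t)+o(N)$.
- **(F2)** If $t$ is regular and $b\sim P_t$, the absolute value of $b\cdot b^0/K$ tends to $q(\gamma_t)$ in probability.

The replicated variables form a $K\times n$ sign matrix $B$ with columns $b^1,\dots,b^n$. Their average is $\bar b=Bu/n$, where $u=(1,\dots,1)^{\mathsf T}$. A *coupling* is a prior $\Lambda$ on $B$. Together with the likelihood of [3], it defines the replicated posterior
$$P_\Lambda(B)\propto\Lambda(B)\exp\Big\{-\frac1{2\sigma^2}\sum_{a=1}^n\|y-Sb^a\|^2\Big\},\tag{1}$$
with averages denoted by $\langle\cdot\rangle$. For $\sigma=0$ we take the uniform distribution on the minimizers of $\sum_aR(b^a)$ in the support of $\Lambda$.

We first consider couplings of the form
$$\Lambda(B)\propto\exp\Big\{n\sum_kV_k(\bar b_k)\Big\}.\tag{2}$$
Such a coupling is *$g$-attractive* if each $V_k:[-1,1]\to\mathbb R$ is even and $V_k(x)-gx^2/2$ is convex. The choice $V_k(x)=gx^2/2$ is the interaction that appears in the messages of [3].

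**Theorem 1.** *Fix $g>0$ and $\sigma>0$ with $\sigma\ne\sigma_0$. If $\sigma>\sigma_0$, fix also $G<\infty$ and require the $V_k$ to be $G$-Lipschitz. There are $c>0$ and $n_0$, depending only on these parameters and $\beta,\sigma_0$, such that all $g$-attractive couplings with $n\ge n_0$ satisfy*
$$\liminf_{K\to\infty}\mathbb E\,|\langle\bar b\rangle-m^*|^2\ge c .$$
*The $V_k$ may depend on $k,n,K,S$ and $\sigma_0$, but not on $y$.*

The expectation in the theorem is exactly the excess of the mean square error of $\langle\bar b\rangle$ over the optimum.

To define the second coupling, let $H$ have the law $\frac12\mathcal N(\gamma,\gamma)+\frac12\mathcal N(-\gamma,\gamma)$. Let $\alpha_j$ be the $(j-\frac12)/n$ quantile of $\tanh H$, for $1\le j\le n$. A *template* is an $n\times n$ sign matrix $W$ with
$$\|W-\alpha u^{\mathsf T}\|\le6\sqrt n .$$

Templates exist. Take independent entries with mean $\alpha_j$ in row $j$, and use two $\frac14$-nets of the unit sphere, each of size at most $9^n$. By Hoeffding's inequality the bound fails with probability at most $81^ne^{-9n/2}<1$.

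For $K$ a multiple of $n$, divide the users into groups of $n$. The *template coupling* chooses a uniform template independently for each group and assigns its rows to the users in uniformly random order. It is symmetric in the replicas, its factors have a size independent of $K$, and it does not involve $\sigma$.

**Theorem 2.** *For each $\epsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and every fixed $\sigma^2\in[0,\sqrt n]$, the template coupling satisfies*
$$\limsup_{K\to\infty,\ n\mid K}\mathbb E\big\langle|\bar b-m^*|^2\big\rangle\le\epsilon .$$
*This remains true if the templates are built from any estimate $\hat\gamma$ that tends to $\gamma$ in probability.*

A majority vote among the replicas therefore has a limiting bit error rate within $\sqrt\epsilon$ of the optimum. Indeed, a decision that differs from $\operatorname{sgn}m^*_k$ adds $|m^*_k|\le|\bar b_k-m_k^*|$ to the conditional error probability.

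No knowledge of $\sigma_0$ is needed. Replace $\sigma_0^2$ in $i_1$ by the consistent estimate $\|y\|^2/N-\beta$, which is positive w.h.p., and minimize. The minimizer is consistent by regularity and satisfies
$$\hat\gamma=\left[\|y\|^2/N-\beta q(\hat\gamma)\right]^{-1}.$$
This is the steady-state equation for the gain $A^t$ of [3].

Both proofs require information about the true posterior. We begin with a concentration bound.

**Lemma 1.** *Condition on $b^0$ and use $\lfloor tN\rfloor$ chips. For a fixed nonempty family $\mathcal A$ of nonempty subsets of $\{\pm1\}^K$, let*
$$F=\max_{A\in\mathcal A}\ln\sum_{b\in A}e^{-\|y-Sb\|^2/2\sigma_0^2}.$$
*For every $\delta>0$, the event that $F$ is within $\delta K$ of its mean is overwhelming, uniformly in $\mathcal A$ and $b^0$.*

*Proof.* Let $F_\mu$ be the same quantity with chip $\mu$ deleted. By Jensen's inequality,
$$0\le F_\mu-F\le\langle(y-Sb)_\mu^2\rangle_\mu/2\sigma_0^2,$$
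where the average is the Gibbs measure without chip $\mu$ on a set attaining $F_\mu$. This measure is independent of chip $\mu$. For each $b$, the variable $(y-Sb)_\mu$ is sub-Gaussian with variance proxy $\sigma_0^2+4\beta$. The martingale differences obtained by revealing the chips in turn therefore have uniformly bounded conditional exponential moments. Bernstein's inequality finishes the proof. ∎

Next we show that the mean of $P$ cannot be moved at a small cost in entropy. The proof uses a likelihood-ratio argument familiar from source coding, and list decoding in the spirit of the blowing-up method [14].

**Lemma 2.** *For every $\epsilon>0$ there is $\delta>0$ such that, w.h.p., all $\nu$ with $D(\nu\|P)\le\delta K$ satisfy $|m_\nu-m^*|\le\epsilon$.*

*Proof. Step 1: small balls have exponentially small mass.* Let $t$ be regular, let $0<\eta<\chi_t$, and let $x\in[-1,1]^K$ be any estimator based on $\lfloor tN\rfloor$ chips. Add fresh chips $(S^+,y^+)$, $N'$ in number, to reach $\lfloor(t+\lambda)N\rfloor$. Let $p$ be the conditional density of $y^+$ given $(y,S,S^+)$, evaluated at $y^+$. By (F1),
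$$-\mathbb E\ln p=\tfrac{N'}2\ln(2\pi e\sigma_0^2)+N[i(t+\lambda)-i(t)]+o(N).$$

Put $v'=v_t-\beta\eta$ and $d=\frac18\ln(v_t/v')$. Up to a constant, $p$ is a ratio of two partition functions. Their laws do not depend on $b^0$, by gauge symmetry. For a small fixed $\lambda>0$, Lemma 1 and the formula for $i'(t)$ show that
$$-\ln p\ge N'\left[\tfrac12\ln(2\pi ev_t)-d\right]$$
is overwhelming.

Let $p'$ be the Gaussian density with mean $S^+x$ and covariance $v'$ times the identity. Suppose that $|b^0-x|^2\le\chi_t-\eta$. Conditionally on $(b^0,y,S)$, the entries of $y^+-S^+x$ are then independent, with second moment at most $v'$ and bounded fourth moment. With conditional probability at least $\frac12$,
$$-\ln p'\le N'\left[\tfrac12\ln(2\pi ev')+d\right].$$

The two bounds together imply $p'/p\ge e^{2dN'}$. Since $\mathbb E[p'/p]=1$, this has probability at most $e^{-2dN'}$. Thus $\Pr(|b^0-x|^2\le\chi_t-\eta)$ is exponentially small.

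Choose $x$ to maximize the posterior mass of this ball and apply Markov's inequality. For some $c_1=c_1(t,\eta)>0$, overwhelmingly,
$$P_t\left(|b-x|^2\le\chi_t-\eta\right)\le e^{-c_1K}\quad\text{for all }x\in[-1,1]^K.\tag{3}$$

*Step 2: a short list contains a good estimate.* Fix a small $\eta$ and a regular $t<1$ with $\chi_t$ within $\eta$ of $\chi$. Let $U(x)=\{b:|b-x|^2\le\chi_t+\eta\}$.

Draw independent samples $b^1,b^2,\dots$ from $P_t$. Together with $b^0$, they are conditionally independent and identically distributed. By (F2), each pair has overlap $\pm q(\gamma_t)+o(1)$ w.h.p.

Fix $\ell>\max\{1/q(\gamma_t),1/\eta\}$. No $\ell+1$ of these vectors can have all their overlaps of the negative type, since Gram matrices are positive semidefinite. Ramsey's theorem and exchangeability then give a constant $c_0>0$ such that, with probability at least $2c_0$, all overlaps among $b^0,\dots,b^\ell$ are of the positive type.

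On this event $x=\ell^{-1}\sum_{a=1}^\ell b^a$ satisfies $|b^0-x|^2=\chi_t(1+1/\ell)+o(1)$, so $b^0\in U(x)$. Since $b^0$ and $x$ are conditionally independent,
$$\Pr\big(b^0\in U(x),\ P_t(U(x))<c_0\big)\le c_0.$$
Consequently
$$\Psi=\max_{x\in[-1,1]^K:\ b^0\in U(x)}\ln P_t(U(x))$$
is at least $\ln c_0$ with probability at least $c_0$. It is a difference of two quantities covered by Lemma 1, and its law does not depend on $b^0$. For every $\delta'>0$, the event $\Psi\ge-\delta'K$ is therefore overwhelming.

Call $x\in[-1,1]^K$ *heavy* if $P_t(U(x))\ge e^{-\delta'K}$. Let $\mathcal L$ be a maximal set of heavy points with pairwise distances $|x-x'|^2\ge8\eta$. By the parallelogram identity, $U(x)\cap U(x')$ lies in the ball of squared radius $\chi_t-\eta$ about $(x+x')/2$. By (3), any $j$ points of $\mathcal L$ thus satisfy
$$1\ge je^{-\delta'K}-j^2e^{-c_1K}.$$
For $\delta'<c_1/3$ and large $K$, this fails at $j=\lceil2e^{\delta'K}\rceil$. Overwhelmingly, then, $\mathcal L$ has at most $2e^{\delta'K}$ points. By maximality and the bound on $\Psi$, one of them satisfies $|b^0-x|^2\le\chi+C\sqrt\eta$.

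*Step 3: selection from the list.* Choose $\hat x\in\mathcal L$ with the least squared residual on the remaining $N-\lfloor tN\rfloor$ chips. For each $x\in\mathcal L$, the residual per chip is within $\beta\eta$ of $\sigma_0^2+\beta|b^0-x|^2$, except with conditional probability $e^{-c_2K}$. Here $c_2$ does not depend on $\delta'$. Taking also $\delta'<c_2/2$, a union bound shows that $|b^0-\hat x|^2\le\chi+C\sqrt\eta$ is overwhelming.

Apply Markov's inequality, and use (3) at $t=1$. For some $c_3>0$, w.h.p., the set $\{|b-\hat x|^2>\chi+C\sqrt\eta\}$ has $P$-mass at most $e^{-c_3K}$. The same holds for every ball of squared radius $\chi-\eta$ centred in $[-1,1]^K$. The entropy inequality
$$\nu(A)\le\frac{D(\nu\|P)+\ln2}{\ln(1/P(A))}$$
shows that each of these sets has $\nu$-mass at most $\eta$ whenever $D(\nu\|P)\le c_3\eta K/2$. For such $\nu$,
$$|m_\nu-\hat x|^2=\mathbb E_\nu|b-\hat x|^2-\mathbb E_\nu|b-m_\nu|^2\le(\chi+C\sqrt\eta)-(\chi-2\eta).$$
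This applies to $\nu=P$ as well. Taking $\eta$ small proves the lemma. ∎

We record a consequence. Let $P'$ be $P$ conditioned on a set of mass $e^{-o(K)}$, possibly the whole cube. Then, in probability,
$$|m_{P'}-m^*|\to0,\qquad\|\mathrm{Cov}_{P'}\|/K\to0.\tag{4}$$
For the second claim, take any unit vector $x$. The half-space $\{x\cdot(b-m^*)>2\epsilon\sqrt K\}$ has $P'$-mass at most $e^{-\delta K/2}$, since otherwise conditioning on it would contradict Lemma 2.

We also need the distribution of the true local fields,
$$H_k=\operatorname{artanh}m^*_k,\qquad\phi_k=\big[S^{\mathsf T}(y-Sm^*)\big]_k/\sigma_0^2 .$$
The next statement combines the decoupling principle [2,15] with the Thouless–Anderson–Palmer (TAP) equations; see also [16]. We include a cavity proof for binary chips.

**Lemma 3.** *For fixed $j$, the pairs $(H_k,\phi_k)_{k\le j}$ converge in law to independent copies of $(H,\,H-\gamma\tanh H)$.*

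*Proof.* Let $J=\{1,\dots,j\}$, and let $P'$, with average $\langle\cdot\rangle'$, be $P$ conditioned on $b_J=b^0_J$. Since $\mathbb E[1/P(b_J=b_J^0)]=2^j$, equation (4) applies.

The law of $r=y-Sb$ under $P'$ is independent of $b^0_J$ and of the columns $S_J$. Its average over the data is the law of $\sigma_0w$, because $P'$ is a true posterior. Put $\bar r=\langle r\rangle'$ and $\Gamma=\|y-Sm^*\|^2/(N\sigma_0^4)$. Then $\|r\|^2/N\to\sigma_0^2$, and all entries of $r$ and $\bar r$ are $o(\sqrt N)$. By (4), for independent samples $r^1,r^2$, each of $r^1\cdot r^2$, $r^1\cdot\bar r$ and $\|\bar r\|^2$ equals $N(\sigma_0^4\Gamma+o(1))$. All these statements hold in probability.

Define
$$\zeta=S_J^{\mathsf T}\bar r/\sigma_0^2,\qquad M(\theta)=\big\langle\exp\{\theta\cdot S_J^{\mathsf T}(r-\bar r)/\sigma_0^2\}\big\rangle'.$$
The first two moments of $M(\theta)$ over $S_J$ are averages of products of hyperbolic cosines. These products are bounded when the other columns and the noise have their typical norms. Expanding $\ln\cosh$ gives
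$$\ln M(\theta)=\tfrac12(\sigma_0^{-2}-\Gamma)\|\theta\|^2+o(1)$$
in probability for each $\theta$. By convexity, the gradients converge too. Also $S_J^{\mathsf T}S_J$ tends to the identity. By the central limit theorem, $\zeta$ is asymptotically $\sqrt\Gamma$ times a standard Gaussian vector independent of $(\Gamma,b^0_J)$.

For $x\in\{\pm1\}^J$ put $\theta=b^0_J-x$. Then
$$P(b_J=x)\propto e^{-\|S_J\theta\|^2/2\sigma_0^2-\theta\cdot\zeta}M(-\theta)\propto e^{x\cdot(\Gamma b^0_J+\zeta)+o(1)} .$$
Hence $H_k=\Gamma b^0_k+\zeta_k+o(1)$. Given $b_J=x$, the posterior mean of $S_J^{\mathsf T}(y-Sb)/\sigma_0^2$ is
$$\zeta+\nabla\ln M(-\theta)+S_J^{\mathsf T}S_J\theta/\sigma_0^2=\Gamma b_J^0+\zeta-\Gamma x+o(1).$$
Hence $\phi_k=H_k-\Gamma m^*_k+o(1)$.

It remains to identify $\Gamma$, which is tight. By (F2) and (4), $|m^*|^2\to q(\gamma)$. Symmetry between users gives $\mathbb E[((m_1^*)^2-|m^*|^2)\psi(\Gamma)]=0$ for every bounded $\psi$. With $\psi=q(\cdot)-q(\gamma)$ we obtain $\mathbb E(q(\Gamma)-q(\gamma))^2\to0$. Since $q$ is strictly increasing, $\Gamma\to\gamma$. ∎

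We can now see why attraction fails. A user with a large field $\phi_k\approx L$ has true flip probability of order $e^{-2L}$. If the replicas reproduced $m^*$, they would feel the field $L\sigma_0^2/\sigma^2$. We show that attractive replicas fluctuate too little to make up the difference.

*Proof of Theorem 1.* Here $C$ may also depend on $\sigma,g,G$, but not on $n$, the $V_k$, or the number $L$ chosen below.

*Step 1: a variational principle.* With $\mathrm{Ent}$ denoting Shannon entropy, let
$$\Phi(\nu)=\mathrm{Ent}(\nu)-\frac{\mathbb E_\nu\|y-Sb\|^2}{2\sigma^2}+\sum_kV_k\big((m_\nu)_k\big),\qquad\Phi^*=\sup_\nu\Phi(\nu).$$
The Gibbs variational principle with trial measure $\nu^{\otimes n}$, and convexity of $V_k$, show that the partition function of (1)–(2) is at least $e^{n\Phi^*}$.

For each possible value $m$ of $\bar b$, let $\nu_m$ be the law of one replica given $\bar b=m$. Its mean is $m$. Subadditivity of entropy gives
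$$P_\Lambda(\bar b=m)\le e^{n(\Phi(\nu_m)-\Phi^*)}.$$
There are $(n+1)^K$ values of $m$. Except with $P_\Lambda$-probability $e^{-K}$, the value $m=\bar b$ therefore satisfies
$$\Phi(\nu_m)\ge\Phi^*-\delta_nK,\qquad\delta_n=\frac{1+\ln(n+1)}n.\tag{5}$$

*Step 2: fluctuations are small.* For $L\ge2$, set
$$I=\{k:\ L<\phi_k<L+1,\ \ L<H_k<L+1+\gamma\}.$$
By Lemma 3 with $j=1,2$, w.h.p. $\#I\ge\rho K$ for some $\rho=\rho(L)>0$.

Let $\nu=\nu_m$ satisfy (5). Put $p_k=(1-m_k)/2$, let $p$ be the average of $p_k$ over $I$, and let $h$ be the binary entropy. Let $m^\tau$ be the mean of $\nu$ given $b_I=\tau$. Each conditional law has $\Phi\le\Phi^*$, and $\mathrm{Ent}(b_I)\le\#I\,h(p)$. Averaging over $\tau$ and using strong convexity gives
$$\frac g2\,\mathbb E_\nu\|m^{b_I}-m\|^2\le\#I\,h(p)+\delta_nK.\tag{6}$$

*Step 3: resampling the users in $I$.* Draw $b\sim\nu$ and replace $b_I$ by fresh independent bits, each equal to $-1$ with probability $p'$. Call the result $b+d$. The entropy increases by at least $\#I\,[h(p')-h(p)]$. Moreover $\mathbb Ed_k=2(p_k-p')$ on $I$, and $\mathbb E\|d\|^2\le4\,\#I\,(p+p')$.

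The energy decreases by $\sigma^{-2}$ times
$$\sigma_0^2\,\mathbb Ed\cdot\phi+\mathbb Ed\cdot S^{\mathsf T}S(m^*-m)-\mathbb E\big[d\cdot S^{\mathsf T}S(m^{b_I}-m)\big]-\tfrac12\mathbb E\|Sd\|^2 .$$
In the third term we used that $d$ depends on $b$ only through $b_I$. The first term is at least $2\sigma_0^2\,\#I\,[L(p-p')-p']$. The second is at most $CK|S(m-m^*)|$ in absolute value. The third is bounded by Cauchy–Schwarz and (6), and the fourth by $C\,\#I\,(p+p')$.

If $p'=0$, the sum of the $V_k$ does not decrease, since they are even and convex. In the Lipschitz case it decreases by at most $2G\,\#I\,(p+p')$.

By (5), the total increase of $\Phi$ is at most $\delta_nK$. With $\kappa=\sigma_0^2/\sigma^2$, we obtain in both cases
$$h(p')-h(p)+2\kappa L(p-p')\le C(p+p')+C\sqrt{(p+p')h(p)}+\eta,\tag{7}$$
where
$$\eta=C\rho^{-1}\big(\sqrt{\delta_n}+|S(m-m^*)|\big).$$

Put $p_0=e^{-2L}$ and $c_1=e^{-2-2\gamma}/8$, and suppose that $\eta\le p_0$.

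- If $\kappa>1$ and $p\ge c_1p_0$, take $p'=0$ and divide (7) by $p$. Since $h(p)/p\le\ln(e/p)\le2L+C$, we get $2(\kappa-1)L\le C\sqrt L$.
- If $\kappa<1$ and $p\le4p_0$, take $p'=8p_0$. Concavity gives $h(p')-h(p)\ge(p'-p)(2L-C)$. Dividing by $p'-p\ge4p_0$, we get $2(1-\kappa)L\le C\sqrt L$.

Fix $L$ so large that the relevant conclusion is false.

*Step 4: passage to the marginals.* The weight in (1) depends on $y$ through $\exp(ny\cdot S\bar b/\sigma^2)$. Gaussian integration by parts gives
$$\mathbb E\,[w\cdot S\langle\bar b\rangle]=\frac{n\sigma_0}{\sigma^2}\,\mathbb E\big\langle\|S(\bar b-\langle\bar b\rangle)\|^2\big\rangle .$$
The left side is at most $CK$, so $\mathbb E\langle|S(\bar b-\langle\bar b\rangle)|^2\rangle\le C/n$.

Suppose that $\mathbb E|\langle\bar b\rangle-m^*|^2<c$ for arbitrarily large $K$. By Markov's inequality, some data then satisfy all the preceding high-probability bounds together with
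$$|\langle\bar b\rangle-m^*|^2\le4c,\qquad\langle\eta\rangle\le C\rho^{-1}\big(\sqrt{\delta_n}+\sqrt c\big).$$
On $I$, the numbers $(1-m_k^*)/2$ lie in $[4c_1p_0,\,p_0]$. For $c$ small and $n_0$ large, depending on $L$, we therefore have
$$2c_1p_0\le\langle p\rangle\le2p_0,\qquad\langle\eta\rangle\le c_1p_0^2/2 .$$

Each of the events $\{p\ge c_1p_0\}$ and $\{p\le4p_0\}$ now has $P_\Lambda$-probability at least $c_1p_0$. The event that $\eta>p_0$ or that (5) fails has probability at most $c_1p_0/2+e^{-K}$. For large $K$, some value of $\bar b$ thus meets all the hypotheses of Step 3, contradicting the choice of $L$. ∎

We turn to the template coupling. For $m\in[-1,1]^K$, define
$$\mathcal B(m)=\{B\in\{\pm1\}^{K\times n}:\ \|B-mu^{\mathsf T}\|\le6\sqrt K\}.$$
On this set $|\bar b-m|\le6/\sqrt n$, and the overlap matrix of the fluctuations $b^a-m$ has bounded norm. This is a sample-wise form of the scaling assumed in [3], with diagonal entries of order one and off-diagonal entries of order $1/n$.

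For a distribution $\Lambda$ on $\mathcal B(m)$ and $T>0$, put
$$Z_T(\Lambda)=\sum_B\Lambda(B)\,e^{-\sum_a\|y-Sb^a\|^2/2T},\qquad\epsilon_n=\frac{\ln n}{\sqrt n}.$$

**Lemma 4.** *Fix $n\ge2$ and $T>0$. There are deterministic numbers $\varphi(m,\Lambda)$, invariant under simultaneous permutation of the users in $m$ and $\Lambda$, with the following property. For any deterministic family of at most $(3n)^K$ pairs $(m,\Lambda)$, w.h.p. every pair in the family satisfies*
$$-\frac{2T}{nK}\ln Z_T(\Lambda)=R(m)+\varphi(m,\Lambda)+O(\epsilon_n).\tag{8}$$
*The implied constant depends only on $\beta,\sigma_0$.*

*Proof.* Write $\Xi=B-mu^{\mathsf T}$, and let $\|\cdot\|_F$ be the Frobenius norm. Since $|\Xi u/n|\le6/\sqrt n$,
$$\frac1n\sum_aR(b^a)=R(m)+\frac{\|S\Xi\|_F^2}{nK}+O(n^{-1/2})$$
uniformly, w.h.p. It therefore suffices to control
$$f(s)=-\frac{2T}n\ln\mathbb E_\Lambda e^{-\|S\Xi\|_F^2/2T}.$$
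Let $K\varphi$ be the mean of $f$ for standard Gaussian $s_{\mu k}$. This has the required invariance. We claim that, for a small $c=c(\beta)$ and $\lambda=\pm c\sqrt n$,
$$\mathbb E\,e^{\lambda(f-K\varphi)}\le e^{CK}\tag{9}$$
for all $K\ge K_0(n,T)$, uniformly in $(m,\Lambda)$. Markov's inequality and a union bound then give (8).

Suppose first that the chips are Gaussian. The gradient of $f$ is a Gibbs average of $2\beta s\Xi\Xi^{\mathsf T}/(nK)$. The matrix $\Xi\Xi^{\mathsf T}$ has rank at most $n$ and norm at most $36K$. Hence $\|\nabla f\|_F\le72\beta\|s\|/\sqrt n$. The Maurey–Pisier inequality [17] gives
$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2\lambda^2\|\nabla f\|_F^2/8}\le\mathbb Ee^{\|s\|^2/8}\le e^{CK}.$$
The last step follows from $\mathbb E\|s\|\le\sqrt N+\sqrt K$ and Gaussian concentration.

We pass to binary chips one row at a time, adapting the Lindeberg method [18] to exponential moments. If $\xi$ is row $\mu$ of $S$, then
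$$f=f_\mu-\frac{2T}n\ln Y,\qquad Y=\big\langle e^{-\|\Xi^{\mathsf T}\xi\|^2/2T}\big\rangle_\mu\in(0,1],$$
where $f_\mu$ and $\langle\cdot\rangle_\mu$ do not involve $\xi$. We must compare $\mathbb E_\xi Y^{\pm\theta}$, with $\theta=2T|\lambda|/n$, for the two laws of $\xi$.

Each positive integer power of $Y$ is an average of Gaussian functions of a fixed number of linear forms in the chips. Their coefficients are $O(K^{-1/2})$. By Lindeberg's argument, the corresponding moments for the two laws differ by $O(K^{-1/2})$, uniformly in $\langle\cdot\rangle_\mu$.

For either law, $\Xi^{\mathsf T}\xi$ is a sub-Gaussian vector in $\mathbb R^n$ with variance proxy $36\beta$. Jensen's inequality gives
$$\mathbb E_\xi Y^{-2\theta}\le\big\langle\mathbb E_\xi e^{2c\|\Xi^{\mathsf T}\xi\|^2}\big\rangle_\mu\le(1-144c\beta)^{-n/2}.$$
Truncation and polynomial approximation on $[0,1]$ now show that the two values of $\mathbb E_\xi Y^{\pm\theta}$ differ by $o(1)$, uniformly. They are bounded away from zero, since $Y^{-\theta}\ge1$ and $\mathbb E_\xi Y^\theta\ge1/\mathbb E_\xi Y^{-\theta}$. Each replacement thus changes $\mathbb Ee^{\lambda f}$ by a factor $1+o(1)$, and all $N$ replacements by $e^{o(K)}$. This proves (9). ∎

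The temperature enters the leading terms on the right of (8) only through $\varphi$, which we never need to compute. Among rearrangements of one vector, weakly correlated replicas therefore prefer the best least-squares fit, whatever noise level they assume.

Applied at the *true* noise level, the same observation identifies that fit. Least-squares descriptions of the posterior mean have been studied in [19,20], and a description as a local TAP minimizer is given in [16]. We need the following form.

**Lemma 5.** *For every $\epsilon>0$ there is $\delta>0$ such that, w.h.p., the following holds. If $x\in[-1,1]^K$ is within distance $\delta$, in $|\cdot|$, of a permutation of $m^*$, and $R(x)\le R(m^*)+\delta$, then $|x-m^*|\le\epsilon$.*

*Proof.* We use an auxiliary number $\ell$ of replicas. Apply Lemma 4 with $T=\sigma_0^2$ to all $m\in(\ell^{-1}\mathbb Z\cap[-1,1])^K$ for which $\mathcal B(m)$ is nonempty, taking $\Lambda$ uniform on $\mathcal B(m)$. Let $\tilde m$ be $m^*$ rounded to this grid.

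Draw $\ell$ independent samples from $P$. The Gram matrix of the vectors $b^a-m^*$ has diagonal entries at most $4K$. Its off-diagonal entries are $o(K)$ by (4). Thus $P^{\otimes\ell}(\mathcal B(\tilde m))\ge\frac12$ w.h.p.

Given $x$, there is a permutation $m'$ of $\tilde m$ with $|m'-x|\le\delta+1/\ell$. It follows that $R(m')\le R(\tilde m)+C(\delta+1/\ell)$. The sets $\mathcal B(m')$ and $\mathcal B(\tilde m)$ have the same size and the same $\varphi$. By (8),
$$P^{\otimes\ell}(\mathcal B(m'))\ge\tfrac12e^{-C\ell K(\delta+\epsilon_\ell)} .$$

Condition $P^{\otimes\ell}$ on $\mathcal B(m')$, and let $\nu$ be the common law of each replica. Superadditivity of relative entropy with respect to a product measure gives
$$D(\nu\|P)\le C(\delta+\epsilon_\ell)K+1 .$$
Also $|m_\nu-m'|\le6/\sqrt\ell$. For $\ell$ large and $\delta$ small, Lemma 2 gives $|m_\nu-m^*|\le\epsilon/2$, and hence $|x-m^*|\le\epsilon$. ∎

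*Proof of Theorem 2.* First let the templates be built from a deterministic $\gamma'$ within $1/n$ of $\gamma$. Let $m^0\in[-1,1]^K$ consist of $K/n$ copies of $\alpha$. Let $\mathcal G$ be the group of permutations that preserve each group of users, so that $\#\mathcal G\le n^K$.

The coupling is the uniform mixture of distributions $\Lambda_\pi$, $\pi\in\mathcal G$, where $\Lambda_\pi$ draws independent uniform templates and permutes their rows by $\pi$. Adding the template bounds over the groups gives
$$\|(B-\pi m^0u^{\mathsf T})x\|^2\le\frac Kn\,36n\|x\|^2\qquad(x\in\mathbb R^n).$$
So $\Lambda_\pi$ is supported on $\mathcal B(\pi m^0)$. All the pairs $(\pi m^0,\Lambda_\pi)$ have the same $\varphi$.

For $\sigma>0$, the posterior weight of $\pi$ is proportional to $Z_{\sigma^2}(\Lambda_\pi)$. By (8), w.h.p.,
$$R(\pi m^0)\le\min_{\pi'\in\mathcal G}R(\pi'm^0)+C\epsilon_n\tag{10}$$
except on a set of $\pi$ of posterior weight at most
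$$n^K\exp(-2nK\epsilon_n/\sigma^2)\le n^{-K}.$$
The last inequality uses $\sigma^2\le\sqrt n$.

For $\sigma=0$, apply (8) with $T=1/n$. Each $\Lambda_\pi$ is uniform on at most $2^{nK}$ matrices. The left side of (8) is therefore within $2n^{-1}\ln2$ of the least value of $n^{-1}\sum_aR(b^a)$ on its support. Thus (10) holds for every $\pi$ whose support contains a global minimizer.

Next apply Lemma 3 with $j=n$ and $j=2n$. It gives a law of large numbers over the groups of users, so that
$$\min_{\pi\in\mathcal G}|m^*-\pi m^0|^2\to d_n^2$$
in probability. Here $d_n^2$ is the expected squared quadratic Wasserstein distance between the empirical law of $n$ samples of $\tanh H$ and the uniform law on $\alpha_1,\dots,\alpha_n$. Both laws converge to that of $\tanh H$. Hence $d_n\to0$, uniformly in the allowed $\gamma'$.

Every $\pi m^0$ is thus within $d_n+o(1)$ of a permutation of $m^*$. The Lipschitz bound on $R$ turns (10) into
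$$R(\pi m^0)\le R(m^*)+C(d_n+\epsilon_n)+o(1).$$
For large $n$, Lemma 5 makes $|\pi m^0-m^*|$ as small as we wish. Since $|\bar b-\pi m^0|\le6/\sqrt n$ and all these vectors are bounded, the stated bound follows.

Finally, for fixed $n$ only finitely many sets of templates occur as $\gamma'$ ranges over $[\gamma-1/n,\gamma+1/n]$. Choose one representative $\gamma'$ for each set. The preceding high-probability statements hold for all representatives at once. Since $\hat\gamma$ lies in this interval w.h.p., they hold for the estimated coupling too. ∎

The two theorems apply, in particular, to the experiment of [3], where $\beta=\sigma_0^2=0.25$ and $\sigma^2=0.01$. This point is regular. Indeed $\gamma q'(\gamma)\le\gamma(1-q(\gamma))<1$, so $\gamma[\sigma_0^2+\beta(1-q(\gamma))]$ is strictly increasing and the stationary point is unique. Since the noise is underestimated there, Theorem 1 needs no Lipschitz bound. For any $g>0$ it excludes all $g$-attractive couplings with sufficiently many replicas, however strong they are and whatever higher-order convex terms they contain.

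This does not affect the practical algorithm of [3]. It shows that the tuned value of $\Upsilon$ cannot be justified by saying that such replicas have the true marginals.

To summarize, for binary CDMA away from its phase transitions, coupling many replicas can remove an arbitrary fixed error in the assumed noise level. A Curie–Weiss attraction cannot do so. A coupling that keeps the replicas weakly correlated and prescribes the histogram of their magnetizations can, and the histogram can be obtained from the received power.

Several questions remain open. Theorem 1 concerns the marginals at large $n$, and does not decide whether their signs alone could attain the optimal bit error rate. Theorem 2 gives no explicit rate in $n$. It also leaves open whether the template model can be sampled efficiently.
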